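# Narrow Neural Networks Without Bad Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a one-hidden-layer network with an $L^1$ penalty or weight decay is a convex problem when the width is unbounded. A network of fixed width is known to inherit a landscape without bad valleys once it has more hidden units than there are examples, $n$. We determine the width needed when the data are slightly random. For the hinge, absolute and other piecewise linear losses, and a fixed penalty, $O(n^{2/3})$ units suffice: every network is then joined to every exact global minimum by a path on which the cost never increases. The exponent is optimal. For the quadratic and logistic losses, bad valleys can survive the noise up to width $n/\mathrm{polylog}\,n$. Both facts are cases of one law. Under a mild regularity condition, the worst-case threshold is $n^{2/(3-\alpha)+o(1)}$, where $\alpha$ is the dimension of the set on which the loss bends.

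## 1 Introduction

This paper asks how many hidden units a neural network (NN) needs before the convexity of the infinite-width problem shows in its own cost surface. It proves an upper bound that is far below the number of examples for the losses used in support vector machines, and a lower bound that matches it up to logarithmic factors.

The question comes from Bengio et al. (2005). They conjectured that the error of a trained NN depends little on its initialization once there are many hidden units. While studying this conjecture they found the convex formulation of training, and showed that for the hinge loss with an $L^1$ penalty its solution needs at most $n+1$ units. They left open how many units are "many". An answer of order $n$ would only concern networks wide enough to memorize the data with their output weights alone. We show that, for the same loss and penalty, **a small random perturbation of the data removes every bad valley at width of order $n^{2/3}$**. For a fixed input dimension, such a network has far fewer parameters than examples.

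**Width and Bad Valleys**

With about $n$ hidden units, a non-increasing path to a global minimum always exists (Haeffele and Vidal, 2017; Venturi, Bandeira and Bruna, 2019), and sublevel sets are connected (Nguyen, 2019). For ReLU networks with weight decay, Wang, Lacotte and Pilanci (2022) and then Kim, Mishkin and Pilanci (2025) obtained such results from the convex formulation. The latter work is the closest to ours: it proves the property that we study, at width $n+1$. Below width $n$, bad valleys can exist (Li, Ding and Sun, 2022).

The results we know at smaller widths either need special structure or have weaker conclusions. Some assume quadratic activations (Du and Lee, 2018) or linearly separable data (Laurent and von Brecht, 2018). Some treat only differentiable local minima, or most activation regions, of an unregularized network with at least $n$ parameters (Soudry and Carmon, 2016; Karhadkar et al., 2024). Others bound the height of the barriers between valleys, without showing that the barriers vanish (Freeman and Bruna, 2017; Baturin, 2026).

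Like Soudry and Carmon, we adopt the viewpoint of smoothed analysis (Spielman and Teng, 2004), in which arbitrary data are randomly perturbed.

## 2 Core Ideas

A hidden unit whose output weight is zero can be moved anywhere at no cost. If enough units are idle, they can be moved to the optimal positions, and what remains is a convex problem in the output weights. The issue is therefore how many units can stay active once the output weights are optimized, **for the worst possible choice of hidden units**.

**Definition 2.1.** *Let $V$ be a path-connected set of parameters for hidden units $h_v$, and let $x_1,\dots,x_n$ be inputs. Assume that the vectors $h(v)=(h_v(x_t))_{t\le n}$ form a compact set. A network of width $m$ is a pair $\theta=(w,v)\in\mathbb R^m\times V^m$, with prediction $\hat y(x)=\sum_j w_jh_{v_j}(x)$. Given convex losses $\ell_t:\mathbb R\to[0,\infty)$ and $\lambda>0$, its cost is*

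$$C(\theta)=\frac1n\sum_{t=1}^n\ell_t(\hat y(x_t))+\lambda\|w\|_1. \tag{1}$$

*Let $C_0$ be the cost at $w=0$, and let $C^*$ be the infimum of $C$ over all widths. A width $m$ is* benign *if $C^*$ is attained at that width, and every network of width $m$ is joined to every global minimizer of width $m$ by a continuous path along which $C$ does not increase. The* critical width *is the least $m_0$ such that every $m\ge m_0$ is benign.*

At a benign width, all sublevel sets are path-connected and there is no suboptimal strict local minimum.

By ReLU units we mean $h_v(x)=(v\cdot x)_+$ with $v$ on the unit sphere of $\mathbb R^d$, $d\ge2$.

**Definition 2.2.** *The* bend set *of a convex function on $\mathbb R$ is the closed set of points that have no neighborhood on which the function is affine.*

The hinge loss bends at one point, and the quadratic loss bends everywhere. The next lemma is a form of the basic-solution property of linear programs, familiar from quantile regression (Koenker and Bassett, 1978).

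**Lemma 2.3.** *Fix $v\in V^m$. The minimizers of $w\mapsto C(w,v)$ form a nonempty compact convex set. At an extreme point $w'$ of this set, $\|w'\|_1\le C_0/\lambda$, and the number of non-zero weights is at most the number of $t$ such that $\hat y(x_t)$ lies in the bend set of $\ell_t$.*

*Proof.* The function is continuous, convex and at least $\lambda\|w\|_1$. This gives the first claim and the norm bound. Let $J$ be the support of $w'$ and $S$ the set of examples in the statement. If $|J|>|S|$, some $u\neq0$ supported on $J$ satisfies $\sum_ju_jh_{v_j}(x_t)=0$ for all $t\in S$. Every term of $C(w'+\epsilon u,v)$ is then affine in $\epsilon$ near $0$. The sum is minimal at $0$, so it is constant near $0$. This contradicts the extremality of $w'$. $\square$

On a set of $k$ examples, a network of bounded norm can adjust its outputs independently only at a scale of about $1/\sqrt k$. Let $\mu(\delta)$ be the probability that the noise brings a bend within $\delta$ of a prescribed output. About $n\mu(1/\sqrt k)$ examples are then within reach of a bend, which suggests that the critical width solves

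$$k=n\,\mu(1/\sqrt k). \tag{2}$$

Section 3 proves the corresponding upper bound. The lower bound in Section 4 needs a different idea, because a bad valley must also resist every movement of the hidden units.

## 3 Sublinear Number of Hidden Neurons

We say that the units have *complexity* $\gamma>0$ if, for independent standard Gaussians $g_t$ and every set $S$ of examples,

$$\mathbb E\sup_{v\in V}\Big|\sum_{t\in S}g_th_v(x_t)\Big|\le\gamma\sqrt{|S|}.$$

For inputs in the unit ball, the Sudakov–Fernique inequality gives $\gamma=2$ for ReLU units, and $\gamma=2R$ for tanh units with $\|v\|\le R$. For sign units, Dudley's bound for VC classes gives $\gamma=O(\sqrt d)$ (see Vershynin, 2018). Biases are included by appending a constant coordinate to the input.

Let $Z_1,\dots,Z_n$ be independent random closed subsets of $\mathbb R$, and put

$$\mu(\delta)=\max_t\ \sup_{c\in\mathbb R}\ \Pr\big(\operatorname{dist}(c,Z_t)\le\delta\big).$$

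Splitting an interval into equal parts shows that $\mu(j\delta)\le j\mu(\delta)$ for every integer $j\ge1$.

**Theorem 3.1.** *Let $B>0$, and let $k\ge1$ be an integer such that*

$$k\ge30\,n\,\mu(\gamma B/\sqrt k). \tag{3}$$

*With probability at least $1-2^{-k}$, the following holds simultaneously for all losses $\ell_t$ whose bend sets lie in $Z_t$ and all positive $\lambda\ge C_0/B$: every width $m\ge2k$ is benign.*

*Proof.* We first show that, with the stated probability,

$$\text{every network with }\|w\|_1\le B\text{ has }\hat y(x_t)\in Z_t\text{ for fewer than }k\text{ examples.} \tag{4}$$

We may assume $k\le n$. Fix a set $S$ of $k$ examples. Let $K_S\subset\mathbb R^S$ be the convex hull of the restrictions to $S$ of the vectors $\pm h(v)$. Put $\delta=\gamma B/\sqrt k$ and $P=BK_S+[-\delta,\delta]^S$. Then

$$\mathbb E\sup_{p\in P}g\cdot p\le\gamma B\sqrt k+\delta k=2\delta k.$$

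Urysohn's inequality (see Pisier, 1989) states that

$$\operatorname{vol}(P)^{1/k}\le\operatorname{vol}(B_2^k)^{1/k}\ \frac{\mathbb E\sup_{p\in P}g\cdot p}{\mathbb E\|g\|},$$

where $B_2^k$ is the Euclidean unit ball. Since $\operatorname{vol}(B_2^k)^{1/k}\le\sqrt{2\pi e/k}$ and $\mathbb E\|g\|\ge\sqrt{2k/\pi}$, we get $\operatorname{vol}(P)\le(2\delta\pi\sqrt e)^k$.

Consider the random set
$$P'=\{p\in P:\operatorname{dist}(p_t,Z_t)\le\delta\text{ for all }t\in S\}.$$
By independence and Fubini's theorem, $\mathbb E\operatorname{vol}(P')\le\mu(\delta)^k\operatorname{vol}(P)$. If $BK_S$ meets $\prod_{t\in S}Z_t$, then $P'$ contains a cube of volume $(2\delta)^k$. By Markov's inequality this has probability at most $(\pi\sqrt e\,\mu(\delta))^k$. There are at most $(en/k)^k$ sets $S$, and $\pi e^{3/2}<15$. By (3), the probability that (4) fails is at most $2^{-k}$.

Now assume (4). Call a network *sparse* if it has fewer than $k$ non-zero output weights and $\|w\|_1\le B$. By Lemma 2.3, the output weights of any network can be moved along a segment to a sparse minimizer. The cost does not increase on this segment, because it is convex and minimal at the endpoint. In particular $C^*$ is the infimum over sparse networks, and by compactness it is attained.

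It remains to join sparse networks, which we do by moving idle units as in Freeman and Bruna (2017) and Wang, Lacotte and Pilanci (2022). Let $\theta$ be any network and $\theta^*$ a global minimizer, both of width $m\ge2k$. Move them as above to sparse networks $\theta_1$ and $\theta_1^*$, with supports $J$ and $J^*$. The cost is constant between $\theta^*$ and $\theta_1^*$. Continue from $\theta_1$ as follows.

1. At least $|J\cap J^*|$ indices lie outside $J\cup J^*$. For each $j\in J\cap J^*$, take a new such index $j'$, move $v_{j'}$ to $v_j$, and transfer the weight linearly from $j$ to $j'$. The cost stays constant.
2. The units indexed by $J^*$ are now idle. Move them to their positions in $\theta_1^*$.
3. Move the output weights linearly to those of $\theta_1^*$. The cost is convex on this segment and ends at $C^*$, so it does not increase.
4. Move the idle units to their positions in $\theta_1^*$, and follow the segment back to $\theta^*$. $\square$

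**Piecewise Linear Losses**

If $\mu(\delta)\le2\rho\delta$, then (3) holds with

$$k=\big\lceil16\,(\rho\gamma Bn)^{2/3}\big\rceil. \tag{5}$$

For fixed $\rho$, $\gamma$ and $C_0$, this is $o(n)$ whenever $\lambda\gg n^{-1/2}$. Here are three applications.

*Noisy targets.* Let $\ell_t(\tau)=\varphi(y_t\tau-z_t)$, where $y_t=\pm1$, $\varphi$ has $\kappa$ bends, and the $z_t$ are independent with densities at most $1/\sigma$. Then (5) applies with $\rho=\kappa/\sigma$. This covers regression with the absolute, quantile and $\epsilon$-tube losses, and the hinge loss with randomly perturbed margins. The inputs and the clean targets are arbitrary, and the units may be sign, tanh or ReLU units with biases.

*No assumption on the data.* Take arbitrary convex losses with $\ell_t''\le1$. Replace each by its linear interpolant on an independent, uniformly shifted grid of mesh $\eta$. The cost of every network changes by at most $\eta^2/8$, and (5) applies with $\rho=1/\eta$. For fixed $\gamma B$, a change of size $n^{-1/2}$ in the cost thus removes all bad valleys at width $O(n^{5/6})$.

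*Random inputs.* For the unmodified hinge loss, randomness in the inputs is enough.

**Corollary 3.2.** *Consider ReLU units and the hinge loss $\max(0,1-y_t\hat y(x_t))$. Let $k=\lceil16(2\rho n/\lambda)^{2/3}\rceil$.*

*(a) Suppose that the inputs are independent and that, given the direction of $x_t$, the variable $1/\|x_t\|$ has density at most $\rho$. With probability at least $1-2^{-k}$, every width $m\ge2k$ is benign, for all $2^n$ labelings at once.*

*(b) Suppose that the $x_t\sim N(\bar x_t,\sigma^2I/d)$ are independent, with $\|\bar x_t\|\le1$ and $0<\sigma\le1$. The same conclusion holds with probability at least $1-2^{-k}-1/n$, for $\rho=eR^2\sqrt d/\sigma$ and $R=2+2\sqrt{(\log n)/d}$.*

*Proof.* (a) Condition on the directions. By homogeneity, the loss of example $t$ is a convex function of $\hat y(x_t/\|x_t\|)$ whose bend lies in $Z_t=\{\pm1/\|x_t\|\}$. Apply (5) with $\gamma=2$ and $B=1/\lambda$.

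(b) Given the direction, the length has density $p(r)\propto r^{d-1}e^{-d(r-b)^2/(2\sigma^2)}$ for some $b$. Fix $r$ and put $\eta=\min(\sigma,r/2)/\sqrt d$. On $[r-\eta,r+\eta]$ we have $|(\log p)''|\le2/\eta^2$. By Taylor's formula, $p\ge p(r)/e$ on one of the two halves of this interval, so $p(r)\le e/\eta$. The density of the inverse length at $1/r$ is therefore $r^2p(r)\le\rho$ for $r\le R$. Repeat the proof of (a), taking $Z_t$ empty when $\|x_t\|>R$. By Gaussian concentration, this happens for some $t$ with probability at most $1/n$. $\square$

In (b), a bias coordinate is allowed provided that it is perturbed like the others.

**Small Input Dimension**

**Proposition 3.3.** *Consider ReLU units with inputs in the unit ball of $\mathbb R^d$. If $\mu(\delta)\le2\rho\delta$ for all $\delta$, and $\rho Bn\ge2$, the conclusion of Theorem 3.1 holds with*
$$k=\big\lceil c_d\,(\rho Bn)^{\frac23(1-\frac1d)}\log(\rho Bn)\big\rceil,$$
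*where $c_d$ depends only on $d$.*

*Proof.* It suffices to prove (4). Put $a=\frac12+\frac3{2(d-1)}$. Siegel (2023, Theorem 1) shows that any probability measure $\pi$ on the sphere can be replaced by one with $N$ atoms, while changing $\int|v\cdot x|\,d\pi(v)$ by $O_d(N^{-a})$ uniformly in $\|x\|\le1$. Write $(z)_+=(z+|z|)/2$, apply this result to the positive and to the negative weights, and round the $O_d(N)$ remaining parameters. This gives a uniform $O_d(BN^{-a})$-net, of size $e^{O_d(N\log N)}$, for all networks with $\|w\|_1\le B$.

Take $N$ to be a small multiple of $k/\log k$. The net then has size at most $e^k$ and radius $\delta=O_d(B(\log k/k)^a)$. A union bound shows that (4) fails with probability at most $(2e^2n\rho\delta/k)^k$. Since $1+a=\frac{3d}{2(d-1)}$, this is at most $2^{-k}$ for $c_d$ large enough. $\square$

**Independence of the Initialization**

The proof also gives a fixed-width variant of the incremental algorithm of Bengio et al. (2005). Repeat two steps: set $w$ to an extreme minimizer as in Lemma 2.3, then redraw every idle unit independently from a fixed distribution with full support.

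Suppose that $V$ is a compact metric space, $h(v)$ is continuous, (4) holds and $m\ge2k$. Then at least $k$ units are redrawn in every round. For each $\epsilon>0$, they contain the units of a network of cost below $C^*+\epsilon$ with a probability bounded away from zero. Hence **the cost converges to $C^*$ almost surely from every initialization**. We claim no efficient rate.

## 4 Bad Valleys Below the Threshold

Let $\varphi:\mathbb R\to[0,\infty)$ be convex. Call a nonempty compact subset $Z_0$ of its bend set *regular* if, for some $A>0$,

$$\varphi'_+(z+\delta)-\varphi'_-(z-\delta)\ge\delta^A\qquad\text{for all }z\in Z_0,\ 0<\delta\le\tfrac12. \tag{6}$$

Examples are a finite set of corners, a compact interval on which $\varphi''$ is continuous and positive, and a self-similar Cantor set when $\varphi''$ is its natural measure. We use the losses

$$\ell_t(\tau)=\omega(\xi_t)\,\varphi(y_t\tau-b_t-\sigma\xi_t), \tag{7}$$

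where $y_t=\pm1$ and the $\xi_t$ are independent and uniform on $[0,1]$. The function $\omega:[0,1]\to[0.99,1]$ is continuous. It is needed only for Corollary 4.4, and is $1$ otherwise. When $\varphi$ is even, (7) is then ordinary regression with noisy targets. Put
$$\mu_0(\delta)=\sup_c\Pr\big(\operatorname{dist}(c-\sigma\xi_1,Z_0)\le\delta\big).$$
In this section, implicit constants depend only on $\varphi$ and $Z_0$.

**Theorem 4.1.** *Let $Z_0$ be regular. There is $\sigma_0>0$ such that the following holds for all large $n$ and all $0<\sigma\le\sigma_0$. Let $k=2^p$, with $p\ge3$ odd, satisfy*

$$k\log^9n\le n\,\mu_0(1/\sqrt k). \tag{8}$$

*There are inputs in the unit ball of dimension $O(\log n)$, signs $y_t$, offsets $b_t=O(1)$ and a penalty $\lambda=\Omega(\log^{-3}n)$ with the following property. With probability at least $1-1/n$, there is a nonempty open set of ReLU networks of width $k$ from which every non-increasing path stays at least $\lambda$ above the minimum cost at width $k$.*

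The data are fixed before the noise is drawn, so they must provide a trap for nearly every outcome of the noise. We use "anchor" examples to pin the hidden units to the corners of a box. The first $p$ coordinates of a corner give the unit an address. The other coordinates are binary digits that adjust the derivative of the cost with respect to the unit's weight. Once the noise is known, we choose these digits so that all $k$ units are held in balance.

We first show that the addresses give well-conditioned features.

**Lemma 4.2.** *Let $p\ge3$ be odd, $k=2^p$, and $G_{aj}=(1+a\cdot j)_+$ for $a,j\in\{\pm1\}^p$. Every row of the symmetric matrix $G$ sums to $k\bar g$, where $1\le\bar g\le p+1$, and every singular value of $G$ is at least $\sqrt k/p^2$.*

*Proof.* The eigenvalues of $G$ are $k\hat g(S)$, where the $\hat g(S)$ are the Fourier coefficients of $g(z)=(1+\sum_iz_i)_+$ on the cube. The mean $\bar g=\hat g(\emptyset)$ lies in $[1,p+1]$. For $|S|=1$, $\hat g(S)$ is the probability that a sum of $p-1$ random signs is non-negative, which is at least $1/2$.

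Let $|S|=s+2$, $p-2=2q+1$ and $r=\lfloor s/2\rfloor$. Choose two coordinates in $S$, and let $T$ be the sum of the other $2q+1$ coordinates. Averaging over the chosen two gives
$$\tfrac14\big[(T+3)_+-2(T+1)_++(T-1)_+\big]=\tfrac12\mathbf 1_{T=-1}.$$
By symmetry, the mean of a product of $s$ coordinates given $T=-1$ is the coefficient of $X^s$ in $(1-X)(1-X^2)^q$, divided by $\binom{2q+1}s$. Since $\Pr(T=-1)\ge1/p$,
$$|\hat g(S)|\ge\frac1{2p}\binom qr\Big/\binom{2q+1}s.$$

The number $\binom{2q+1}s$ is a sum of at most $2(q+1)$ products $\binom qi\binom q{i'}$ with $i+i'\in\{s-1,s\}$. By log-concavity of the binomial coefficients, each product is at most $(q+1)\binom qr^2$. Thus $\binom{2q+1}s\le p^2\binom qr^2$, and
$$|\hat g(S)|\ge\frac1{2p^2}\binom{2q+1}s^{-1/2}\ge\frac{2^{-p/2}}{p^2}.\qquad\square$$

*Proof of Theorem 4.1.*

**The data.** Since $\varphi$ is not affine, it has a non-zero derivative at some point $c_0$. Reflecting $\varphi$ preserves the form (7), and we may scale $\varphi$ and $\lambda$ together. So we assume $\varphi'(c_0)=-1$, increasing $A$ if necessary. Choose $\sigma_0\le0.01$ such that all subgradients of $\varphi$ on $[c_0-2\sigma_0,c_0+2\sigma_0]$ lie in $[-1.01,-0.99]$. Let $\Lambda\ge1$ be a Lipschitz constant of $\varphi$ on $\{z:|z|\le8+\max_{z'\in Z_0}|z'|\}$.

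By (8), $k\le n$ and $p=O(\log n)$. Put
$$\eta=n^{-6},\qquad\zeta=\frac{\eta^A}{4n},\qquad\Delta=\frac1{\sqrt k\log^4n},\qquad\Gamma=200p^2,\qquad W=3\Gamma.$$
Let $L=O(\log n)$ be the least integer with $(2/3)^L\le\zeta/n^3$, and let $D=p+L$. The input space has orthonormal basis $e_0,\dots,e_D$. Define
$$\epsilon_i=\frac1{200p}\quad(1\le i\le p),\qquad\epsilon_{p+l}=\frac1{20}\Big(\frac23\Big)^{l-1}\quad(l\ge1),\qquad\nu=\Big(1+\sum_{i=1}^D\epsilon_i^2\Big)^{1/2},$$
$$N=\Big\lfloor\frac n{28D}\Big\rfloor,\qquad\beta=\frac{N\sigma_0}{nW},\qquad M=\Big\lfloor\frac{\beta n}{100\Lambda k}\Big\rfloor,\qquad\lambda=\frac{2\beta}\nu\sum_{i=p+1}^D\epsilon_i.$$
Then $\beta=\Omega(\log^{-3}n)$, $\beta\le1$, and $\beta/20\le\lambda\le0.3\beta$.

For each $1\le i\le D$ there are four groups of *anchor* examples. They have offset $-c_0$ and input $(\sigma_0/W)x$, with $x$ as follows.

| $x$ | sign $y_t$ | copies | slope of the group's cost in $\hat y(x)$ |
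|---|---|---|---|
| $e_i$ | $+$ | $3N$ | in $[-3.1\beta,-2.9\beta]$ |
| $-e_i$ | $+$ | $N$ | in $[-1.1\beta,-0.9\beta]$ |
| $e_i-\epsilon_ie_0$ | $-$ | $5N$ | at least $4.9\beta$ |
| $-e_i-\epsilon_ie_0$ | $-$ | $5N$ | at least $4.9\beta$ |

By the choice of $\sigma_0$, the slope bounds hold for every outcome of the noise whenever $0\le\hat y(x)\le W$.

For each $a\in\{\pm1\}^p$ there is a group of $M$ *main* examples, with sign $+$ and input $x_a=(\epsilon_1e_0+\sum_{i\le p}a_ie_i)/p$. They share an offset $b$ chosen so that

$$\Pr\big(\operatorname{dist}(1-b-\sigma\xi_1,Z_0)\le\Delta/2\big)\ge\tfrac12\mu_0(\Delta/2). \tag{9}$$

This forces $|b|\le3+\max_{z\in Z_0}|z|$. Let $L_a(\tau)$ be the contribution of group $a$ to the cost when $\hat y(x_a)=\tau$. On $[0,3]$, the Lipschitz constants of the functions $L_a$ sum to at most $kM\Lambda/n\le\beta/100$.

These groups use at most $n$ examples. The remaining ones have input $-e_0$, sign $+$ and offset $-c_0$. Every network considered below outputs zero on them.

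**Placing the outputs at bends.** By (8) and the subadditivity of $\mu_0$,
$$M\mu_0(\Delta/2)\ge M\mu_0(1/\sqrt k)/\lceil2\log^4n\rceil=\Omega(\log^2n).$$
So, except with probability $e^{-\Omega(\log^2n)}$, every main group has an example satisfying the event in (9). Take the first such example in group $a$. Let $\tau_a^\circ$ be the output closest to $1$ (the smaller in case of a tie) that puts the argument of $\varphi$ for this example in $Z_0$. Then $|\tau_a^\circ-1|\le\Delta/2$.

By (6), the right derivative of $L_a$ at $\tau_a^\circ+\eta$ exceeds its left derivative at $\tau_a^\circ-\eta$ by at least $2\zeta$. Let $q_a$ be the midpoint of these two derivatives, and let $\tau_a$ be the smallest minimizer of $L_a(\tau)-q_a\tau$. Then $|\tau_a-\tau_a^\circ|\le\eta$, $\|q\|_1\le\beta/100$, and for all $\tau$,

$$L_a(\tau)\ge L_a(\tau_a)+q_a(\tau-\tau_a)+\zeta\big(|\tau-\tau_a|-2\eta\big)_+. \tag{10}$$

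Set $\tau_a=1$ if group $a$ has no suitable example. The $\tau_a$ are then independent and identically distributed in $[1-\Delta,1+\Delta]$.

Let $H=G/\Gamma$, and let $\bar u$ solve $(H\bar u)_a=\tau_a$ for all $a$. By Lemma 4.2, $\sum_j\bar u_j\le2\Gamma$ and $\mathbb E\bar u_j\ge\Gamma/(2k(p+1))$, and every row of $G^{-1}$ has norm at most $p^2/\sqrt k$. Hoeffding's inequality gives
$$\Pr\Big(\bar u_j<\frac\Gamma{4k(p+1)}\Big)\le\exp\Big(-\frac1{32k(p+1)^2p^4\Delta^2}\Big)=e^{-\Omega(\log^2n)}.$$
Hence, with probability at least $1-1/n$, (10) holds for all $a$ and

$$\bar u_j\ge\frac\Gamma{4k(p+1)}\ge\frac{100}k\qquad\text{for all }j. \tag{11}$$

We fix such an outcome for the rest of the proof.

**Choosing the digits.** Index the $k$ units by $j\in\{\pm1\}^p$, and write unit $j$ as $u_j((1,s_j)\cdot x)_+$, with $u_j>0$ and $s_j\in\mathbb R^D$. Its penalty is $\lambda u_j\|(1,s_j)\|$. The pair $(u,s)$ is a system of coordinates on an open set of networks of width $k$.

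We will use corners $\bar s_{ji}=\chi_{ji}\epsilon_i$, with signs $\chi_{ji}$ such that $\chi_{ji}=j_i$ for $i\le p$. For the network $(u,\bar s)$ the main outputs are $Hu$, the penalty is $\lambda\nu\sum_ju_j$, and
$$\hat y(\pm e_i)=\epsilon_i\sum_{j:\,\chi_{ji}=\pm}u_j,\qquad\hat y(\pm e_i-\epsilon_ie_0)=0.$$
Let $-\beta_i^\pm$ be a subgradient of the cost of the anchor group $\pm e_i$, at its output for $u=\bar u$. It depends on the signs $\chi$ only through coordinate $i$. Let $F(u)=C(u,\bar s)$. By convexity and (10),

$$F(u)\ge F(\bar u)+P\cdot(u-\bar u)+\zeta\big(\|H(u-\bar u)\|_\infty-2\eta\big), \tag{12}$$

where $P_j=(Hq)_j+\lambda\nu-\sum_{i\le D}\epsilon_i\beta_i^{\chi_{ji}}$.

We choose the remaining signs to make $P$ tiny. By the definition of $\lambda$, we have $P_j=P_j^{(D)}$, where
$$P_j^{(p)}=(Hq)_j-\sum_{i\le p}\epsilon_i\beta_i^{\chi_{ji}},\qquad P_j^{(i)}=P_j^{(i-1)}-\epsilon_i\big(\beta_i^{\chi_{ji}}-2\beta\big)\quad(i>p).$$
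The entries of $H$ lie in $[0,1/400]$, so
$$|P_j^{(p)}|\le\beta/40000+3.1\beta/200<0.4\,\beta\epsilon_{p+1}.$$

For $i=p+1,\dots,D$ in turn, and for all $j$ at once, take $\chi_{ji}=+$ if $P_j^{(i-1)}\ge0$ and $\chi_{ji}=-$ otherwise. This determines $\beta_i^\pm$ and does not affect earlier coordinates. By the table, each step is directed toward zero and has length between $0.9\beta\epsilon_i$ and $1.1\beta\epsilon_i$. So $|P_j^{(i-1)}|\le2\beta\epsilon_i$ implies $|P_j^{(i)}|\le1.1\beta\epsilon_i\le2\beta\epsilon_{i+1}$. By induction,
$$\|P\|_\infty\le(2/3)^L\le\zeta/n^3.$$
The first step always crosses zero. Therefore every unit has a minus sign in coordinate $p+1$ or $p+2$.

**The valley.** Consider the box
$$\mathcal B=\big\{(u,s):\|u-\bar u\|_\infty\le n^{-3},\ |s_{ji}-\bar s_{ji}|\le\epsilon_i/n\text{ for all }j,i\big\}.$$
In $\mathcal B$ all $u_j$ are positive by (11), $50\le\sum_ju_j\le W$, and the main outputs lie in $[0,3]$. All the slope bounds above therefore apply. We claim that on $\mathcal B$,

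$$C(u,s)\ge F(u)+\frac\beta2\sum_ju_j\|s_j-\bar s_j\|_1. \tag{13}$$

To see this, pass from $\bar s$ to $s$ one entry at a time. If $|s_{ji}|$ rises from $\epsilon_i$ by $r$, the outputs on the two anchor groups on its side rise by $u_jr$, and their cost rises by at least $(4.9-3.1)\beta u_jr$. If $|s_{ji}|$ falls by $r$, the only anchor output that changes is $\hat y(\chi_{ji}e_i)$, and its cost rises by at least $0.9\beta u_jr$. In both cases the penalty falls by at most $0.3\beta u_jr$, and the cost of the main examples by at most $0.01\beta u_jr$. This proves (13).

If $\|u-\bar u\|_\infty=n^{-3}$, Lemma 4.2 gives $\|H(u-\bar u)\|_\infty\ge n^{-3}/(\Gamma p^2)\ge n^{-4}$. By (12),
$$F(u)-F(\bar u)\ge\zeta\big(n^{-4}-2n^{-6}-n^{-5}\big)>0.$$
Together with (13), this shows that the cost exceeds $C(\bar u,\bar s)$ on the whole boundary of $\mathcal B$. The boundary is compact, so a non-increasing path that starts close enough to $(\bar u,\bar s)$ never leaves $\mathcal B$.

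Finally, let $(u,s)$ be any point of $\mathcal B$. Replace $s$ by $\bar s$, which does not raise the cost. In each unit, change one minus sign in coordinate $p+1$ or $p+2$ to a plus sign. Such a change transfers an output $u_j\epsilon_i$ from the anchor $-e_i$ to the anchor $e_i$, and alters nothing else. The resulting network of width $k$ is cheaper by at least
$$(2.9-1.1)\,\beta\epsilon_{p+2}\sum_ju_j\ge3\beta\ge\lambda.\qquad\square$$

**The Threshold**

**Corollary 4.3.** *Suppose that the whole bend set $Z$ of $\varphi$ is compact and regular. Take $Z_0=Z$ and $0<\sigma\le\sigma_0$, and let $k_*$ be the least positive integer with $k_*\ge n\mu_0(1/\sqrt{k_*})$. Consider ReLU units, inputs in the unit ball and the losses (7). With probability tending to one:*

*(a) for any fixed data and $B$, the critical width is at most $60\lceil2B\rceil k_*$ whenever $C_0/\lambda\le B$;*

*(b) for some data with $C_0/\lambda=O(\log^3n)$, the critical width is $\Omega(k_*/\log^9n)$.*

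*If $\sigma$ is fixed and $Z$ has Minkowski dimension $\alpha$, then $k_*=n^{2/(3-\alpha)+o(1)}$.*

*Proof.* Here $\mu=\mu_0$. Since $Z$ is nonempty, $\mu_0(\delta)\ge\min(1,2\delta/\sigma)$, so $k_*=\Omega(n^{2/3})$. By subadditivity, $k=30\lceil2B\rceil k_*$ satisfies (3), which gives (a). By the minimality of $k_*$, every $k\le(k_*-1)/\log^9n$ satisfies (8). Taking the largest odd power of two in this range gives (b). For fixed $\sigma$, $\mu_0(\delta)$ is within constant factors of the length of the $\delta$-neighborhood of $Z$, which is $\delta^{1-\alpha+o(1)}$. Solving (2) gives the last claim. $\square$

For the quadratic, logistic, exponential and Huber losses, $Z_0$ can be taken to be an interval. Then $\mu_0$ is bounded below, and Theorem 4.1 gives bad valleys at width $\Omega(n/\log^9n)$. This is the case $\alpha=1$, in which the bound $n+1$ of Kim, Mishkin and Pilanci (2025) is nearly optimal even with noise. At the other end, Corollary 3.2 is also sharp.

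**Corollary 4.4.** *Let $n$ be large and $\rho\ge100$. There are labeled inputs in dimension $O(\log n)$ satisfying the hypothesis of Corollary 3.2(a), and a penalty $\lambda=\Omega(\log^{-3}n)$, such that with probability at least $1-1/n$ the critical width for the hinge loss is*
$$\Omega\big(\min\{(\rho n)^{2/3}/\log^6n,\ n/\log^9n\}\big).$$

*Proof.* In Theorem 4.1 take $\varphi(z)=\max(0,-z)$, $Z_0=\{0\}$, $c_0=-1$, $\sigma_0=0.01$, $\sigma=1/\rho$ and $\omega(\xi)=1/(1+\sigma\xi)$. Then $\mu_0(\delta)=\min(1,2\rho\delta)$, and $b=1$ satisfies (9), so all offsets equal $1$. By homogeneity, (7) is the hinge loss at the input $x_t/(1+\sigma\xi_t)$. The inverse length of this input has density $\|x_t\|/\sigma\le\rho$. Now solve (8) for $k$. $\square$

**Extension to Weight Decay**

The landscape results for ReLU units also hold for the network $\sum_ja_j(c_j\cdot x)_+$ with penalty $\frac\lambda2\sum_j(a_j^2+\|c_j\|^2)$.

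For the upper bounds, each unit can be rescaled continuously until $|a_j|=\|c_j\|$, without changing the predictions or raising the penalty. If one of the two is zero, shrink the other to zero. Global minimizers are already balanced in this way. The balanced networks are the image of the continuous, cost-preserving map $(w,v)\mapsto(\operatorname{sign}(w)\sqrt{|w|},\sqrt{|w|}\,v)$, which carries our paths over.

For the lower bounds, the map $(a,c)\mapsto(a\|c\|,c/\|c\|)$ is continuous where $a\|c\|>0$. It never raises the cost, and preserves it at balanced networks. The boundary of $\mathcal B$ therefore still confines every non-increasing path that starts near the balanced form of $(\bar u,\bar s)$.

## 5 Conclusion

The width at which a regularized network loses its bad valleys is governed by the set on which the loss bends. With a piecewise linear loss and slightly random data, order $n^{2/3}$ hidden units give a non-increasing path from every network to the exact optimum of the convex problem, and the exponent cannot be lowered. With a loss that is curved on an interval, nearly $n$ units can be necessary despite the noise.

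These results settle a landscape form of the conjecture of Bengio et al. (2005). They do not show that gradient descent finds the paths. The paths contain flat stretches along which idle units are relocated, and gradient flow can stall even in very wide networks (Boursier et al., 2026). The lower bounds use specially constructed inputs, and the exact threshold for particular distributions, such as Gaussian inputs, remains to be determined.
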